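\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\src}{\mathrm{src}}

\title{\Large Minimum Input Selection for Structural Controllability\\ from a Single Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix with $m$ nonzero entries, and let $F$ be a set of forbidden state variables of the system $\dot x=Ax$. Olshevsky proved that a smallest set of variables outside $F$ whose actuation makes the system structurally controllable can be found, or shown not to exist, deterministically in $O(n+m\sqrt n)$ operations. We give a short proof of this theorem. We join a known bipartite graph to its mirror image and show, by counting edges, that an optimal set can be read off from any maximum matching of the result.
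\end{abstract}

\section{Introduction}

In a large network only a few variables can be fitted with actuators, and some cannot be reached at all. Given $A\in\R^{n\times n}$ and a set $F\subseteq\{1,\dots,n\}$, one would therefore like to make
\begin{equation}\label{system}
\dot x=Ax+Bu
\end{equation}
controllable using a matrix $B$ with as few nonzero rows as possible, none of them indexed by $F$. This is NP-hard \cite{hard}. It becomes tractable if one asks only for structural controllability, which depends on the positions of the nonzero entries and not on their values. Olshevsky \cite{ols} solved this \emph{minimum structural controllability problem} in $O(n+m\sqrt n)$ operations, where $m$ is the number of nonzero entries of $A$. Our purpose is to give a simpler proof of that result.

\subsection{Previous work and the contribution of this paper}

The case $F=\emptyset$ was studied by Commault and Dion \cite{cd} and by Pequito, Kar, and Aguiar \cite{pka}, who solved it by weighted matching. The proof in \cite{ols} for general $F$ has three stages. It recasts the problem as the minimization of a cost over matchings that cover $F$. It then finds one such matching. Finally, it lowers the cost by a purpose-built variant of the Hopcroft--Karp method, which works in an auxiliary graph that changes from round to round. The analysis of the last stage takes up most of that paper.

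The closest work to ours is that of Assadi, Khanna, Li, and Preciado \cite{aklp}, who showed that the problem is computationally equivalent to maximum bipartite matching. Theirs is the simplest earlier proof we know of. As we recall it, it keeps the first two stages. For the third, it adds one vertex for each source strongly connected component and extends the initial matching to a maximum matching of the enlarged graph.\footnote{The text of \cite{aklp} was not available to us. This account of its method is from memory, and our comparison with it should be read accordingly.} This enlarged graph, called $H$ below, is not ours; such extra vertices also occur in the weighted formulation of \cite{pka}.

The reason for working in stages is that a maximum matching of $H$ may leave a forbidden node uncovered. Our contribution is to remove this obstacle. We take two copies of $H$ and join the two copies of each node outside $F$. If the problem is solvable, then \emph{every} maximum matching of this graph covers $F$ and yields an optimal set. The proof therefore needs no cost function on matchings, and the algorithm needs no weights, no initial matching, and no procedure for extending or merging matchings. One call to an unmodified matching algorithm settles both solvability and optimality, and the analysis rests on one short lemma.

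\subsection{Related literature}

Structural controllability and its graph-theoretic criterion are due to Lin \cite{lin} and, for several inputs, to Shields and Pearson \cite{sp}. Liu, Slotine, and Barab\'asi \cite{lsb} used maximum matchings to minimize the number of independent input signals. See \cite{survey} for a survey, and \cite{wd} for a recent flow formulation of source-component constraints in a fault-tolerant version of the problem.

Matchings that cover prescribed vertices are a classical subject \cite{berge,md}, and the exchange step that opens the proof of Lemma~\ref{mirror} is standard. Turner \cite{turner} gives an $O(m\sqrt n)$ algorithm for bipartite matching with a bounded number of vertex priorities, and records Tarjan's observation that two priorities can be handled by weighted matching. Joining a graph to its mirror image is a standard way to reduce weighted matching problems to perfect matching problems; see, for example, \cite{rt}. Here we use it without weights, and omit the joining edges at $F$ in order to force $F$ to be covered. We have not seen this device applied to input selection.

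\section{Problem statement and the result}

The system (\ref{system}) is \emph{structurally controllable} if there is a controllable pair $(\tilde A,\tilde B)$, of the same dimensions as $(A,B)$, that has zeros wherever $(A,B)$ does. Write $V=\{1,\dots,n\}$. For $I\subseteq V$, let $B(I)$ be the diagonal matrix with ones in the positions of $I$ and zeros elsewhere. We call $I$ \emph{admissible} if $I\cap F=\emptyset$ and $\dot x=Ax+B(I)u$ is structurally controllable.

Restricting to these diagonal matrices loses nothing. If $I$ indexes the nonzero rows of $B$, then the range of $\tilde B$ lies in that of $B(I)$, so $(\tilde A,B(I))$ is controllable whenever $(\tilde A,\tilde B)$ is.

As in \cite{ols}, the nonzero positions of $A$ and the elements of $F$ are given as lists, and operations are counted in the unit-cost RAM model.

\begin{theorem}[Olshevsky \cite{ols}]\label{main}
There is a deterministic algorithm that, given any $A\in\R^{n\times n}$ with $m$ nonzero entries and any $F\subseteq V$, finds an admissible set of minimum cardinality, or reports that no admissible set exists, in $O(n+m\sqrt n)$ operations.
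\end{theorem}

A \emph{matching} in an undirected graph is a set of pairwise disjoint edges, and it \emph{covers} their endpoints. We use two classical deterministic algorithms. For a graph with $p$ vertices and $q$ edges, the strongly connected components (if it is directed) can be found in $O(p+q)$ operations \cite{tarjan}, and a matching of maximum cardinality (if it is bipartite) in $O((p+q)\sqrt p)$ operations \cite{hk}.

Section~\ref{sec:comb} recalls the criterion for structural controllability. Section~\ref{sec:alg} gives the algorithm, and Theorem~\ref{main} is the combination of Proposition~\ref{time} and Theorem~\ref{correct} there.

\section{The combinatorial formulation}\label{sec:comb}

The material in this section is standard. Let $G(A)$ be the directed graph on $V$ with an arc $(u,v)$ whenever $A_{vu}\ne0$; loops are allowed. We refer to the elements of $V$ as \emph{nodes}. A \emph{source component} is a strongly connected component that no arc enters from outside. Let $S_1,\dots,S_l$ be the source components of $G(A)$.

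\begin{theorem}[\cite{lin,sp}]\label{lin}
Add to $G(A)$ an input vertex for each column $j$ of $B$, with an arc to every node $v$ such that $B_{vj}\neq0$. The system \textup{(\ref{system})} is structurally controllable if and only if, in this graph, every node is reachable from an input vertex and every set $X\subseteq V$ has at least $|X|$ in-neighbors.
\end{theorem}

\begin{proposition}\label{criterion}
The system $\dot x=Ax+B(I)u$ is structurally controllable if and only if
\begin{enumerate}
\item[(a)] $I$ meets every source component, and
\item[(b)] the nodes outside $I$ can be assigned distinct in-neighbors in $G(A)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every node is reachable from some source component, and no source component is reachable from a node outside it. So the first condition of Theorem~\ref{lin} is equivalent to (a). By Hall's theorem \cite{hall}, the second condition says that all nodes can be assigned distinct in-neighbors, input vertices included. Each node of $I$ has an input vertex of its own and the other nodes have none, so this is equivalent to (b).
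\end{proof}

\section{Finding a minimum admissible set}\label{sec:alg}

\subsection{The mirrored graph and the algorithm}

Let $H$ be the bipartite graph with $V$ on one side, and new vertices $u_\src$ (for $u\in V$) and $s_1,\dots,s_l$ on the other. Its edges are
\[
\{u_\src,v\}\ \text{ for each arc $(u,v)$ of $G(A)$},
\qquad
\{s_k,v\}\ \text{ for each $k$ and each $v\in S_k\setminus F$}.
\]
The \emph{mirrored graph} $D$ consists of $H$, a disjoint copy $H'$ whose vertices are marked with primes, and an edge $\{v,v'\}$ for each $v\in V\setminus F$. We call these last edges \emph{rungs}. Coloring $H'$ oppositely to $H$ shows that $D$ is bipartite. Figure~\ref{fig} gives an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=8.5mm,inner sep=0pt,font=\small}]
\node (g1) at (0,0) {$1$};
\node (g2) at (1.8,0.7) {$2$};
\node[fill=black!15] (g3) at (1.8,-0.7) {$3$};
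\draw[->,thick] (g1)--(g2);
\draw[->,thick] (g1)--(g3);

\node (s) at (5,1.2) {$s_1$};
\node (u) at (5,-0.6) {$1_\src$};
\node (a) at (7,1.2) {$1$};
\node (b) at (7,0) {$2$};
\node[fill=black!15] (c) at (7,-1.2) {$3$};
\node (aa) at (9,1.2) {$1'$};
\node (bb) at (9,0) {$2'$};
\node[fill=black!15] (cc) at (9,-1.2) {$3'$};
\node (ss) at (11,1.2) {$s_1'$};
\node (uu) at (11,-0.6) {$1_\src'$};
\draw (a)--(aa) (u)--(b) (uu)--(bb);
\draw[blue,line width=2pt] (s)--(a) (ss)--(aa) (u)--(c) (uu)--(cc) (b)--(bb);
\end{tikzpicture}
\caption{A graph $G(A)$ with $F=\{3\}$, and its mirrored graph with isolated vertices omitted. A maximum matching of $H$ alone could pair $1_\src$ with $2$ and leave $3$ uncovered. The only maximum matching of $D$, drawn in bold, covers $3$ and gives $I=\{1,2\}$.}
\label{fig}
\end{figure}

The algorithm is as follows.
\begin{enumerate}
\item In each source component $S_k$ choose a node $r_k$, outside $F$ if possible.
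\item Find any maximum matching $N$ of $D$.
\item Set
\[
I=\{v\in V:\ N\text{ does not match $v$ to any }u_\src\}\ \cup\ \{r_k:\ N\text{ does not cover }s_k\}.
\]
Return $I$ if $I\cap F=\emptyset$. Otherwise report that no admissible set exists.
\end{enumerate}

\begin{proposition}\label{time}
The algorithm can be carried out deterministically in $O(n+m\sqrt n)$ operations.
\end{proposition}

\begin{theorem}\label{correct}
If an admissible set exists, the algorithm returns one of minimum cardinality. Otherwise it reports that there is none.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{time}]
Everything except finding $N$ takes $O(n+m)$ operations. A node of $G(A)$ that lies on no arc gives rise to six vertices of $D$ which are adjacent to no others, and a maximum matching on these is found in constant time. At most $\min(n,2m)$ nodes lie on an arc. The rest of $D$ therefore has $O(\min(n,m))$ vertices and $O(m)$ edges, and the Hopcroft--Karp algorithm handles it in $O(m\sqrt n)$ operations.
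\end{proof}

\subsection{Analysis}

Let $\nu$ be the size of a maximum matching of $H$. We write $N\cap H$ for the set of edges of $N$ that lie in $H$, and similarly for $H'$.

\begin{lemma}\label{mirror}
If some matching $P$ of $H$ covers $F$, then every maximum matching $N$ of $D$ covers $V$ and satisfies $|N\cap H|=\nu$.
\end{lemma}

\begin{proof}
Let $M$ be a maximum matching of $H$ sharing as many edges as possible with $P$. Then $M$ covers $F$. Otherwise we could insert the edge of $P$ at an uncovered node of $F$ and delete the edge of $M$, if any, at its other end, obtaining a matching at least as large that shares one more edge with $P$.

Thus each of the $n-\nu$ nodes that $M$ leaves uncovered has a rung. These rungs, $M$, and the copy of $M$ in $H'$ form a matching of $D$ with $n+\nu$ edges. The edges of $H'$ have no endpoint in $V$, and every other edge of $D$ has exactly one. Hence
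\[
n+\nu\ \le\ |N|\ =\ \bigl|\{v\in V: N\text{ covers }v\}\bigr|+|N\cap H'|\ \le\ n+\nu .
\]
So $N$ covers $V$ and $|N\cap H'|=\nu$. Exchanging the roles of the two copies gives $|N\cap H|=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{correct}]
The set $I$ always satisfies the conditions of Proposition~\ref{criterion}. It meets $S_k$, either in the partner of $s_k$ or in $r_k$, and the nodes outside $I$ are matched to distinct vertices $u_\src$. So any set the algorithm returns is admissible. In particular, the algorithm answers correctly when there is no admissible set.

Now let $J$ be any admissible set. Using Proposition~\ref{criterion}, match each node outside $J$ to $u_\src$, where $u$ is its assigned in-neighbor, and match each $s_k$ to a node of $S_k\cap J$. As $J\cap F=\emptyset$, this is a matching of $H$ that covers $F$. Thus Lemma~\ref{mirror} applies, and counting the edges of this matching gives
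\[
n-|J|+l\le\nu .
\]
By the lemma, $N$ covers every forbidden node. The only neighbors of such a node in $D$ are vertices $u_\src$, so it is matched to one of them. Also, no $r_k$ is forbidden, because each $S_k$ meets $J$. Hence $I\cap F=\emptyset$, and $I$ is returned.

Finally, suppose $N$ covers $a$ of the vertices $u_\src$ and $b$ of the vertices $s_k$. Then $a+b=|N\cap H|=\nu$, so
\[
|I|\ \le\ (n-a)+(l-b)\ =\ n+l-\nu\ \le\ |J|. \qedhere
\]
\end{proof}

\begin{remark}
Although we did not need it, $N$ also solves the intermediate problem of \cite{ols}. There, an \emph{allowed matching} is a set of arcs of $G(A)$ with distinct tails and distinct heads such that every forbidden node is a head. Its \emph{cost} is the number of nodes that are not heads plus the number of source components consisting only of heads. An allowed matching of cost $c$ becomes a matching of $H$ that covers $F$ and has $n+l-c$ edges once each $s_k$ is joined to a non-head in $S_k$, whenever there is one. So $c\ge n+l-\nu$, and Lemma~\ref{mirror} applies. The arcs $(u,v)$ with $\{u_\src,v\}\in N$ then form an allowed matching of cost at most $(n-a)+(l-b)=n+l-\nu$, which is the minimum.
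\end{remark}

\end{document}
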